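# HOW MUCH DIMENSION DOES A SCHRÖDINGER BRIDGE SEE? A SHARP WORST-CASE HALVING LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Jacobian trace of a denoiser, called its Response, estimates local intrinsic dimension at small noise. For a Schrödinger bridge, whose endpoints are dependent, existing guarantees do not say how small the noise must be as the diffusivity γ decreases. We answer this for the exact denoiser, evaluated along the bridge's own paths. On a closed $C^2$ manifold with a positive $C^1$ density, and for a Gaussian or bounded source, Response converges to the dimension as the remaining time tends to zero, uniformly over $\gamma\le1$. This uniformity fails on generic $C^{1,\alpha}$ graphs for every $\alpha<1$.

Our main theorem determines the worst case. Take Ahlfors regular data of integer dimension $d$ in $\mathbb R^D$, write $D=kd+m$ with $0\le m<d$, and let the source have finite variance and a bounded, decaying density. Average Response over the data and logarithmically over remaining times between γ and 1. As $\gamma\to0$, every limit point of this average lies between $(2d-m)2^{-k}$ and $d$, and a generic $C^1$ graph attains the lower value. Thus every $d$ additional ambient coordinates halve the dimension that a bridge is guaranteed to see. The proof also gives the sharp worst-case coefficient of $\gamma\log(1/\gamma)$ in quadratic entropic optimal transport with a $d$-dimensional marginal. It equals $d-(2d-m)2^{-k-1}$, which is below the known bound $\min\{d,D/2\}$ whenever $d<D$.

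## 1 INTRODUCTION

Data in $\mathbb R^D$ often have only $d\ll D$ local degrees of freedom. A denoiser for such data should preserve $d$ directions and suppress the others, so the trace of its Jacobian should be close to $d$. Anonymous (2027) calls this trace *Response* and proves that it recovers the local intrinsic dimension (LID) in the small-noise limit at interior points of $C^1$ manifolds. That work covers non-Gaussian noise, as well as Schrödinger bridges with regular potentials.

Bridges differ from diffusion models in that the source sample $Z$ is correlated with the data point $X$. The pair follows an entropic optimal transport plan, which approaches an unregularized optimal plan as the diffusivity γ tends to zero. Small γ is attractive because it straightens the paths. However, the limit theorem holds γ fixed. Appendices L and Q of Anonymous (2027) show that the bridge weights can greatly shrink the usable noise range, and leave open whether some operating scale works independently of the model.

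We therefore ask: *how much of the data dimension does a bridge see before its very last moments, and for which data is there an operating time that does not depend on γ?*

The answer starts from an identity. A bridge's denoiser is a diffusion denoiser that has also been told $Z$. This lowers its mean Response, and the loss integrated over logarithmic noise width is the mutual information between $X$ and $Z$. The problem is then to find how much information entropic transport can carry about a $d$-dimensional set. On smooth manifolds the answer is $\frac d2\log(1/\gamma)$. A rough manifold can carry more by oscillating into unused coordinates, but each new block of $d$ coordinates is worth only half as much as the previous one.

We prove three results.

- **A sharp halving law.** For $d$-regular data and the sources described in Section 2.2, the time-averaged mean Response is asymptotically at least $d_*=(2d-m)2^{-k}$, where $D=kd+m$. Generic $C^1$ graphs attain this value along a sequence $\gamma\to0$ (Theorems 2.2 and 2.3).
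- **An operating time independent of γ.** On closed $C^2$ manifolds with positive $C^1$ density and a light-tailed source, the mean absolute error at remaining time τ is $O(\tau+\sqrt{\gamma\tau})$ (Theorem 2.4). No such uniform convergence holds on generic $C^{1,\alpha}$ graphs with $\alpha<1$.
- **The worst-case rate of entropic transport.** For the quadratic cost and a marginal whose support has covering numbers $O(r^{-d})$, we find the optimal coefficient of $\gamma\log(1/\gamma)$ for all integers $1\le d\le D$ (Theorem 3.1).

All statements concern exact posterior means. We make no claims about learned networks.

## 2 A HALVING LAW FOR THE RESPONSE OF A BRIDGE

### 2.1 Two denoisers at one noise width

Throughout, the data law μ has compact support and the source law σ has finite second moment. For $\gamma\ge0$, let

$$\mathrm{OT}_\gamma=\min_\pi\Big\{\tfrac12\int|x-z|^2\,d\pi+\gamma\,\mathrm{KL}(\pi\,|\,\mu\otimes\sigma)\Big\},$$

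where π ranges over couplings of μ and σ and the entropy term is omitted at $\gamma=0$. For $\gamma>0$ the minimizer is unique and has the form

$$d\pi_\gamma=e^{(x\cdot z-\psi(x)-\varphi(z))/\gamma}\,d\mu(x)\,d\sigma(z),\qquad \psi\in L^1(\mu),\ \varphi\in L^1(\sigma)\tag{1}$$

(Nutz, 2021). Let $(X,Z)\sim\pi_\gamma$ and write $I_\gamma=I(X;Z)$ for their mutual information.

At time $t\in(0,1)$ the Schrödinger bridge is at $X_t=(1-t)Z+tX+\sqrt{\gamma t(1-t)}\,W$, where $W$ is an independent standard Gaussian vector. Measure remaining time by $\tau=(1-t)/t$. In data coordinates the state is

$$U_\tau=X_t/t=X+\tau Z+\lambda W,\qquad\lambda=\sqrt{\gamma\tau}.$$

The bridge's denoiser, its Response and its mean Response are

$$b_\tau(u)=\mathbb E[X\mid U_\tau=u],\qquad R_\tau=\operatorname{tr}Jb_\tau(U_\tau),\qquad\bar R(\tau)=\mathbb E R_\tau .$$

In terms of the forward drift $b_t^+$, one has $R_\tau=t\,[D+(1-t)\operatorname{div}b_t^+(X_t)]$. Up to the factor $t$, this is the bridge Response of Anonymous (2027), evaluated at the state of the bridge instead of at the clean point.

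For comparison, let $\bar R^{\rm diff}(\tau)$ be the mean Response of the ordinary denoiser $\mathbb E[X\mid Y_\lambda]$, where $Y_\lambda=X+\lambda W$ has the same width $\lambda=\sqrt{\gamma\tau}$.

**Proposition 2.1 (Sum rule).** *For all $\gamma,\tau>0$ we have $0\le\bar R(\tau)\le\bar R^{\rm diff}(\tau)\le D$, and*

$$\frac12\int_0^\infty\big(\bar R^{\rm diff}(\tau)-\bar R(\tau)\big)\frac{d\tau}\tau=I_\gamma .\tag{2}$$

*The range $0<\tau<\tau_1$ contributes at most $(D\,\mathbb E|Z|^2\,\tau_1/\gamma)^{1/2}$ to the left side.*

The proof is in Appendix A.

### 2.2 From the sum rule to a window of times

We use one assumption on each marginal.

**(A1) Regular data.** For an integer $1\le d\le D$, we have $C^{-1}r^d\le\mu(B(x,r))\le Cr^d$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$.

**(A2) Diffuse source.** The source has a density $K$ with $K(z)\le C(1+|z|)^{-D}$.

Continuous positive densities on compact $C^1$ manifolds satisfy (A1). Gaussian, product-logistic and finite-variance radial Student sources satisfy (A2), as does the uniform law on a ball or cube.

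Under (A2), $\bar R(\tau)\le C/\tau$ for any data, so the bridge sees almost nothing when $\tau\gg1$. By Proposition 2.1, it loses almost nothing relative to a diffusion model when $\tau\ll\gamma$. The geometry of the data decides what happens in between. We therefore study

$$\mathcal D(\gamma)=\frac1L\int_\gamma^1\bar R(\tau)\,\frac{d\tau}\tau,\qquad L=\log\frac1\gamma .$$

Appendix A shows that (A1) and (A2) imply, for $0<\gamma\le1/2$,

$$\mathcal D(\gamma)=2d-\frac{2I_\gamma}L+O(1/L),\qquad\mathcal D(\gamma)\le d+O(1/L).\tag{3}$$

Constants may depend on μ, σ and $D$, but never on γ.

### 2.3 The halving law and its consequences

Write $D=kd+m$ with $0\le m<d$, and set

$$d_*=(2d-m)\,2^{-k},\qquad\theta=d-d_*/2 .$$

**Theorem 2.2 (Halving law).** *Under (A1) and (A2), for $0<\gamma\le1/2$,*

$$d_*-\frac CL\le\mathcal D(\gamma)\le d+\frac CL .$$

To state sharpness, let $d<D$ and $0\le\alpha<1$. Let $\mathcal C_\alpha$ be the closure of the smooth maps $[0,1]^d\to\mathbb R^{D-d}$ in the $C^{1,\alpha}$ norm, so that $\mathcal C_0=C^1$. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal C_\alpha$. Split $D=n_1+\dots+n_d$ with each $n_i\in\{k,k+1\}$, and put

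$$\theta_\alpha=\frac1{1+\alpha}\sum_{i=1}^d\Big[1-\Big(\frac{1-\alpha}2\Big)^{n_i}\Big],\qquad d_\alpha=2d-2\theta_\alpha .$$

Then $\theta_0=\theta$ and $d_0=d_*$. Since some $n_i\ge2$, also $d_\alpha\le d-(1-\alpha)/2$.

**Theorem 2.3 (Sharpness on generic graphs).** *Let $d<D$. For generic $f\in\mathcal C_\alpha$, every μ satisfying (A1) and carried by the graph of $f$, and every source satisfying (A2),*

$$\liminf_{\gamma\to0}\mathcal D(\gamma)\le d_\alpha .$$

*For $\alpha=0$ the lower limit equals $d_*$.*

For such data, $\inf\{\bar R(\tau):\gamma\le1,\ \tau\le\tau_0\}\le d_\alpha<d$ for every $\tau_0>0$. Indeed, $\bar R\ge0$, and the times in $[\tau_0,1]$ have vanishing weight in $\mathcal D(\gamma)$. So no operating time serves all diffusivities. Two derivatives remove this obstruction.

**Theorem 2.4 (Uniform recovery on smooth data).** *Let μ have a positive $C^1$ density $q$ on a compact $d$-dimensional $C^2$ submanifold $\mathcal M$ without boundary. Suppose that $\mathbb Ee^{a|Z|}<\infty$ for all $a>0$; the source need not have a density. Let $H$ be the mean curvature vector of $\mathcal M$, and set*

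$$v=\nabla_{\mathcal M}\log q+H,\qquad\omega=\mathbb E\sup_{x\in\mathcal M}|v(x)\cdot Z| .$$

*Then, for all $\gamma,\tau>0$,*

$$\mathbb E|R_\tau-d|\le6\,\omega\,\tau+C_\mu\sqrt{\gamma\tau},$$

*where $C_\mu$ depends only on μ and $D$. In particular, $\mathcal D(\gamma)=d+O(1/L)$.*

By Markov's inequality, rounding a single Response value then gives $d$ with high probability, at a time that can be chosen once for all $\gamma\le1$. The three theorems are proved in Appendices B, C and D.

## 3 EXPLICIT RATES FOR ENTROPIC OPTIMAL TRANSPORT

By (3), the halving law is a statement about $I_\gamma$. The upper bound behind it needs neither regular data nor a diffuse source.

**Theorem 3.1 (Sharp entropic rate).** *Let $1\le d\le D$ be integers. Suppose that $\operatorname{supp}\mu$ can be covered by $Cr^{-d}$ balls of radius $r$ for every $r\le1$. Then, for every source with finite second moment and $0<\gamma\le1/2$,*

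$$\gamma I_\gamma\le\mathrm{OT}_\gamma-\mathrm{OT}_0\le\theta\,\gamma\log(1/\gamma)+C\gamma .\tag{4}$$

*For the marginals of Theorem 2.3 with $\alpha=0$, both $I_\gamma/L$ and $(\mathrm{OT}_\gamma-\mathrm{OT}_0)/(\gamma L)$ have upper limit θ as $\gamma\to0$.*

Under (A1) and (A2), relation (3) also gives $I_\gamma\ge\frac d2L-C$. This covers sharpness when $d=D$.

Table 1: Worst-case values. The last column is the earlier general bound $\min\{d,D/2\}$ on the entropic coefficient.

| Geometry | Guaranteed Response $d_*$ | Coefficient θ | Earlier bound |
|---|---|---|---|
| $D=d$ | $d$ | $d/2$ | $d/2$ |
| Hypersurface, $D=d+1$ | $d-1/2$ | $d/2+1/4$ | $d/2+1/2$ |
| $d\le D\le2d$ | $(3d-D)/2$ | $(d+D)/4$ | $D/2$ |
| $D=kd$, $k\ge2$ | $2^{1-k}d$ | $(1-2^{-k})d$ | $d$ |
| Curve, $D\ge2$ | $2^{1-D}$ | $1-2^{-D}$ | $1$ |

## 4 CONCLUSION

Coupling the source to the data hides dimension from the denoiser, and the total amount hidden is the mutual information of the coupling. On closed $C^2$ manifolds this loss becomes small at a remaining time independent of γ. On $C^1$ manifolds, where the fixed-γ limit theory applies, the time-averaged Response can fall to $d_*$ but no lower.

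The halving law is asymptotic and describes the worst case. Its constants depend on $D$, and our examples display $k$ levels of oscillation only when $\log(1/\gamma)\gg2^k$. We have not proved that $d_\alpha$ is optimal for $0<\alpha<1$.

## 5 RELATED WORK

Generative LID estimation was developed by Tempczyk et al. (2022), Kamkari et al. (2024) and Leung et al. (2025) for noise independent of the data. Anonymous (2027) supplies the bridge readout, its limit at fixed γ and the question studied here. The small-noise limit of the mean diffusion Response is the MMSE dimension of Wu & Verdú (2011). Fukumizu et al. (2026) analyse unregularized transport flows through proximal maps, including targets on smooth manifolds.

Proposition 2.1 combines the Markov property of the bridge with the representation of mutual information by a difference of estimation errors, due to Guo et al. (2005). Only its interpretation as a loss of Response is ours.

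The closest results to Theorem 3.1 are those of Carlier et al. (2023) and Eckstein & Nutz (2024). The former obtain the coefficient $D/2$ for bounded, compactly supported densities. For compactly supported singular marginals, the bounds in these papers give $\min\{d,D/2\}$. We know of no earlier sharp coefficient for general $d$-dimensional sets in a fixed $\mathbb R^D$. Passing from a partition to a coupling is the block approximation used in both papers. Lemma C.1 is an anisotropic form of the Minty argument of Carlier et al. (2023), using the inequality of Carlier (2023).

The partition is built from the log-Laplace transform of a log-concave measure. Klartag (2006) uses the volume swept by its gradient, and Bubeck & Eldan (2019) use its self-concordance. The new steps here are the simultaneous volume count at $k+1$ radii and the nested oscillations that match it. Theorem 2.4 combines a Bayesian Cramér–Rao argument with integration of a convex potential's Laplacian over a submanifold, as in Brendle & Eichmair (2023).

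## A PROOF OF THE SUM RULE AND THE WINDOW IDENTITY

Write $\operatorname{mmse}(X\mid V)=\mathbb E|X-\mathbb E[X\mid V]|^2$.

**The bridge state is a sufficient statistic.** By (1) and $\tau/\lambda^2=1/\gamma$, the law of $X$ given $(Z,Y_\lambda)=(z,y)$ is proportional to

$$\exp\Big(\frac{x\cdot(y+\tau z)}{\lambda^2}-\frac{|x|^2}{2\lambda^2}-\frac{\psi(x)}\gamma\Big)\mu(dx).$$

It depends only on $u=y+\tau z$, so it is also the law of $X$ given $U_\tau=u$. Differentiating this exponential family gives $Jb_\tau(u)=\lambda^{-2}\operatorname{Cov}(X\mid U_\tau=u)$. The same calculation applies to the diffusion denoiser. Hence

$$\bar R(\tau)=\frac{\operatorname{mmse}(X\mid Z,Y_\lambda)}{\lambda^2}\le\frac{\operatorname{mmse}(X\mid Y_\lambda)}{\lambda^2}=\bar R^{\rm diff}(\tau)\le D.\tag{5}$$

The last inequality uses $Y_\lambda$ itself as an estimator.

**Integration over time.** The I–MMSE identity of Guo et al. (2005) states that, for square-integrable $X$,

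$$I(X;Y_\lambda)=\int_\lambda^\infty s^{-3}\operatorname{mmse}(X\mid Y_s)\,ds.$$

Apply it both unconditionally and conditionally on $Z$. With $\lambda=\sqrt{\gamma\tau_1}$, the chain rule for mutual information gives

$$\frac12\int_{\tau_1}^\infty(\bar R^{\rm diff}-\bar R)\frac{d\tau}\tau=I(X;Y_\lambda)-I(X;Y_\lambda\mid Z)=I_\gamma-I(X;Z\mid Y_\lambda).$$

To bound the last term, let $\kappa(x,z)$ be the exponent in (1). Given $Y_\lambda$, draw $X'$ from the posterior of $X$, independently of $(X,Z)$. With respect to σ, the density of $Z$ given $(X,Y_\lambda)$ is $e^{\kappa(X,\cdot)}$. Its density given $Y_\lambda$ alone is $\mathbb E[e^{\kappa(X',\cdot)}\mid Y_\lambda]$. Jensen's inequality and $X'\sim\mu$ yield

$$I(X;Z\mid Y_\lambda)\le\mathbb E[\kappa(X,Z)-\kappa(X',Z)]=\frac{\mathbb E[(X-\mathbb E[X\mid Y_\lambda])\cdot Z]}\gamma\le\frac{\lambda\sqrt{D\,\mathbb E|Z|^2}}\gamma .$$

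Letting $\tau_1\to0$ proves (2). Subtracting the two identities proves the last assertion of Proposition 2.1. ∎

**Early times.** The marginal constraint in (1) lets us take $\varphi(z)=\gamma\log\int e^{(x\cdot z-\psi(x))/\gamma}d\mu$. This function is smooth and convex, with

$$\nabla\varphi(z)=\mathbb E[X\mid Z=z],\qquad\gamma\nabla^2\varphi(z)=\operatorname{Cov}(X\mid Z=z).$$

Its gradient is bounded independently of γ, so the divergence theorem gives $\int_{B(0,r)}\Delta\varphi\le Cr^{D-1}$. Summing over dyadic shells and using (A2) gives $\mathbb E\Delta\varphi(Z)\le C$. Thus $\operatorname{mmse}(X\mid Z)\le C\gamma$, and (5) gives $\bar R(\tau)\le C/\tau$.

**Proof of (3).** We have

$$I(X;Y_\lambda)=-\frac D2-\mathbb E\log\int e^{-|Y_\lambda-x|^2/2\lambda^2}d\mu(x).$$

For $\lambda\le1$, assumption (A1) bounds the inner integral above by $C\lambda^d$, by summing over shells. Restricting it to $B(X,\lambda)$ bounds it below by $c\lambda^de^{-(|W|+1)^2/2}$. Therefore $I(X;Y_\lambda)=d\log(1/\lambda)+O(1)$.

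The window $\gamma\le\tau\le1$ corresponds to $\gamma\le\lambda\le\sqrt\gamma$. By (5),

$$\tfrac L2\,\mathcal D(\gamma)\le I(X;Y_\gamma)-I(X;Y_{\sqrt\gamma})=\tfrac d2L+O(1).$$

The bound $\bar R\le C/\tau$ and Proposition 2.1 with $\tau_1=\gamma$ give

$$\tfrac L2\,\mathcal D(\gamma)=\frac12\int_\gamma^\infty\bar R\,\frac{d\tau}\tau+O(1)=I(X;Y_\gamma)-I_\gamma+O(1)=dL-I_\gamma+O(1).$$

These are the two assertions of (3). ∎

## B PROOF OF THE HALVING LAW

The geometric core is the following partition of a low-dimensional set.

**Lemma B.1 (Partition).** *Let $E\subset\mathbb R^D$ be compact and covered by $C_Er^{-d}$ balls of radius $r$ for each $r\le1$. Let $g:\mathbb R^D\to\mathbb R$ be convex and $0<h<1$. Then $E$ has a Borel partition into at most $C(D)\,C_E\,h^{-\theta}$ cells with the following property. If $x,x'$ lie in one cell, $x\in\partial g(z)$, $x'\in\partial g(z')$ and $|z|,|z'|\le1$, then*

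$$(x-x')\cdot(z-z')\le(2D+3)h .$$

We prove it in B.1–B.3.

### B.1 Cells adapted to the potential

Define

$$F(x)=\log\int_{|\zeta|\le1}e^{(x\cdot\zeta-g(\zeta))/h}\,d\zeta,$$

and let $p_x$ be the normalized integrand. It is a log-concave probability density on the unit ball, with mean $h\nabla F(x)$ and covariance $h^2\nabla^2F(x)$. In particular,

$$|h\nabla F|\le1,\qquad0\prec\nabla^2F\preceq h^{-2}I .$$

**The Hessian varies slowly.** Every centered log-concave real variable ξ satisfies $(\mathbb E\xi^4)^{1/2}\le C_0\,\mathbb E\xi^2$, for a universal $C_0\ge1$ (Borell, 1974). Third derivatives of $F$ are third central moments of $\zeta/h$. Cauchy–Schwarz therefore gives

$$|\nabla^3F[u,u,w]|\le C_0\,\nabla^2F[u,u]\,\nabla^2F[w,w]^{1/2}.$$

Set $c_0=1/(4C_0)$, and suppose $\nabla^2F(x)[w,w]\le c_0^2$. The function $a(s)=\nabla^2F(x+sw)[w,w]$ satisfies $|(a^{-1/2})'|\le C_0/2$, so $a^{1/2}\le2c_0$ on $[0,1]$. For $u\ne0$, the logarithmic derivative of $\nabla^2F(x+sw)[u,u]$ is then at most $1/2$ in absolute value. Hence

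$$\tfrac12\nabla^2F(x)\preceq\nabla^2F(x+w)\preceq2\nabla^2F(x).\tag{6}$$

**The mode is close to the mean.** If $x\in\partial g(z)$ and $|z|\le1$, then $z$ maximizes $p_x$. We claim that, for every $w$,

$$|w\cdot(z-h\nabla F(x))|\le(D+1)\,h\,\nabla^2F(x)[w,w]^{1/2}.\tag{7}$$

The density $p_x$ is nonincreasing along each ray from $z$. Write it on each ray as a mixture of indicators of initial segments. This represents $\zeta\sim p_x$ as $z+SV$, where $S$ has density $Ds^{D-1}$ on $[0,1]$ and is independent of the vector $V$ (Olshen & Savage, 1970). For $\xi=w\cdot(\zeta-z)$ it follows that

$$(\mathbb E\xi)^2\le\frac{(\mathbb ES)^2}{\mathbb ES^2}\,\mathbb E\xi^2=\Big(1-\frac1{(D+1)^2}\Big)\mathbb E\xi^2 .$$

Thus $(\mathbb E\xi)^2\le(D+1)^2\operatorname{Var}\xi$, which is (7).

**The partition.** For $0<r\le1$, define the ellipsoids

$$\mathcal E_r(x,s)=\{x+w:\ \nabla^2F(x)[w,w]+r^{-2}|w|^2\le s^2\}.$$

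Choose a maximal family $x_1,\dots,x_N\in E$ for which the sets $\mathcal E_1(x_n,c_0/8)$ are disjoint. It is finite because the Hessian is bounded.

For $x\in E$, maximality gives a point common to $\mathcal E_1(x,c_0/8)$ and some $\mathcal E_1(x_n,c_0/8)$. Applying (6) twice shows that the quadratic form at $x_n$ is at most four times the one at $x$. Hence $x\in\mathcal E_1(x_n,c_0/2)$. Assign each $x$ to the first such $n$.

If $x,x'$ lie in one cell and $w=x-x'$, then (6) gives $\nabla^2F[w,w]\le2c_0^2\le1$ on the segment between them. Therefore $w\cdot(\nabla F(x)-\nabla F(x'))\le1$. Applying (7) at both endpoints gives $w\cdot(z-z')\le(2D+3)h$. It remains to bound $N$.

### B.2 One volume inequality for each radius

Let $\kappa_1(x),\dots,\kappa_D(x)\in(0,1/h]$ be the square roots of the eigenvalues of $\nabla^2F(x)$. Put

$$V_r(x)=r^d\prod_{i=1}^D\frac{1+rh\kappa_i(x)^2}{1+r\kappa_i(x)} .$$

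We claim that

$$\sum_{n=1}^NV_r(x_n)\le C(D)\,C_E\qquad\text{for every }0<r\le1.\tag{8}$$

The ellipsoids $\mathcal E_r(x_n,c_0/8)\subset\mathcal E_1(x_n,c_0/8)$ are disjoint and lie within distance $r$ of $E$. The $n$th one has volume at least $c\,r^D\prod_i(1+r\kappa_i(x_n))^{-1}$.

The map $x\mapsto x+rh\nabla F(x)$ is injective, because it is the gradient of a strongly convex function. It moves each point by at most $r$. By (6), its Jacobian on the $n$th ellipsoid is at least $2^{-D}\prod_i(1+rh\kappa_i(x_n)^2)$.

The images of the ellipsoids are therefore disjoint and have volumes at least $c\,r^{D-d}V_r(x_n)$. They lie in the $2r$-neighborhood of $E$, whose volume is at most $C(D)\,C_E\,r^{D-d}$. This proves (8).

### B.3 Combining the radii

A cell may have small weight $V_r$ at one radius. We show that it cannot have small weight at all of the radii

$$r_j=h^{1-2^{-j}},\qquad j=0,\dots,k.$$

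Let $\delta=2^{-k-1}$, $\varpi_0=2\delta$ and $\varpi_j=2^j\delta$ for $1\le j\le k$. Then

$$\sum_j\varpi_j=1,\qquad\sum_j\varpi_j2^{-j}=(k+2)\delta,\qquad\sum_{j<i}\varpi_j=2^i\delta\quad(1\le i\le k+1).$$

We claim that, for $0<\kappa\le1/h$,

$$\prod_{j=0}^k\Big(\frac{1+r_j\kappa}{1+r_jh\kappa^2}\Big)^{\varpi_j}\le2h^{-\delta}.\tag{9}$$

For $\kappa\le1$, each ratio is at most 2. Otherwise write $\kappa=h^{b-1}$ with $b\in[0,1]$. The $j$th ratio is at most $2h^{-e_j(b)}$, where

$$e_j(b)=(2^{-j}-b)_+-(2^{-j}-2b)_+ .$$

The function $\sum_j\varpi_je_j$ vanishes at $b=0$ and $b=1$. It is piecewise linear, with interior breakpoints only at $b=2^{-i}$ for $1\le i\le k+1$. At such a point, $e_j(b)=2^{-i}$ for $j<i$ and $e_j(b)=0$ for $j\ge i$, so the sum equals δ. The sum is therefore at most δ throughout $[0,1]$, which proves (9).

Apply (9) to each of the $D$ values $\kappa_i(x)$. For every $x$,

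$$\max_jV_{r_j}(x)\ge\prod_jV_{r_j}(x)^{\varpi_j}\ge2^{-D}h^{\,d-d(k+2)\delta+D\delta}=2^{-D}h^{\,d-(2d-m)\delta}=2^{-D}h^\theta .$$

Summing (8) over the $k+1$ radii gives $N\le C(D)\,C_E\,h^{-\theta}$. This proves Lemma B.1. ∎

### B.4 From the partition to the bridge

Let $(X^0,Z^0)$ follow an optimal plan for $\mathrm{OT}_0$. By the Knott–Smith criterion, $X^0\in\partial g(Z^0)$ almost surely for a convex function $g$ (Villani, 2003). We may take $g$ to be a supremum of affine functions with slopes in $\operatorname{supp}\mu$, so that it is finite and Lipschitz.

For each integer $j\ge0$, apply Lemma B.1 to $E=\operatorname{supp}\mu$, the function $2^{-j}g(2^j\cdot)$ and $h=2^{-j}\gamma$. This gives a partition into $N_j\le C(2^j/\gamma)^\theta$ cells. Within one cell, $(x-x')\cdot(z-z')\le(2D+3)\gamma$ whenever $x\in\partial g(z)$, $x'\in\partial g(z')$ and $|z|,|z'|\le2^j$.

Let $J$ be the least $j\ge0$ with $|Z^0|\le2^j$. It has finite mean, and hence finite entropy. Let $Q$ record $J$ together with the cell of $X^0$ in the $J$th partition. Its entropy satisfies

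$$\operatorname{Ent}(Q)\le\operatorname{Ent}(J)+\mathbb E\log N_J\le\theta L+C.$$

Let $(X',Z')$ be a conditionally independent copy of $(X^0,Z^0)$ given $Q$. The pair $(X^0,Z')$ is a coupling of μ and σ, and its mutual information is at most $\operatorname{Ent}(Q)$. Its transport cost exceeds $\mathrm{OT}_0$ by

$$\mathbb E[X^0\cdot(Z^0-Z')]=\tfrac12\mathbb E[(X^0-X')\cdot(Z^0-Z')]\le C\gamma .$$

This proves the second inequality in (4). The first holds because the transport cost of $\pi_\gamma$ is at least $\mathrm{OT}_0$.

Finally, (A1) implies the covering hypothesis. Substituting $I_\gamma\le\theta L+C$ into (3) proves Theorem 2.2, because $2d-2\theta=d_*$. ∎

## C SHARPNESS ON GENERIC GRAPHS

For a convex function $g:\mathbb R^D\to\mathbb R$, write $\operatorname{gap}_g(x,z)=g^*(x)+g(z)-x\cdot z\ge0$. We construct graphs on which independent samples rarely have a small gap, whatever $g$ is.

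### C.1 Small gaps are rare in a thin box

**Lemma C.1.** *Let $h\le a_1,\dots,a_D\le1$, and let $T$ be an invertible matrix. Let ν be a measure on $x_0+T\prod_i[-2a_i,2a_i]$ that gives mass at most $M$ to every translate of $T\prod_i[0,\sqrt{ha_i}]$. Then, for every convex $g$ and $\rho\ge1$,*

$$(\nu\otimes\mathrm{Leb})\{|z|\le\rho,\ \operatorname{gap}_g(x,z)\le h\}\le C(D,T,\rho)\,M.$$

*Proof.* Put $A=T\operatorname{diag}(\sqrt{a_i})$, $x=x_0+A\tilde x$ and $\tilde z=A^\top z$. The gap is unchanged if $g$ is replaced by $\tilde g(\tilde z)=g(z)-x_0\cdot z$. Both $|\tilde x_i|$ and $|\tilde z_i|$ are at most $C\sqrt{a_i}$.

By Minty's parametrization, there is a unique pair with $\hat x\in\partial\tilde g(\hat z)$ and $\hat x+\hat z=\tilde x+\tilde z$. Moreover, $\hat x$ is a 1-Lipschitz function of $\tilde x+\tilde z$. The subgradient inequalities for $\tilde g$ and $\tilde g^*$ at this pair give

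$$\operatorname{gap}_{\tilde g}(\tilde x,\tilde z)\ge-(\tilde x-\hat x)\cdot(\tilde z-\hat z)=|\tilde x-\hat x|^2.$$

Cover the range of $\tilde x+\tilde z$ by $C\prod_i\sqrt{a_i/h}$ cubes of side $\sqrt h$. On one such cube, a gap of at most $h$ confines each of $\tilde x$ and $\tilde z$ to a ball of radius $C\sqrt h$. The first ball has ν-mass at most $CM$. In the original $z$ coordinates, the second has volume at most $C\prod_i\sqrt{h/a_i}$. Multiplying the three bounds proves the lemma. ∎

### C.2 Nested oscillations

Let $\mu_f$ be the law of $(s,f(s))$ for $s$ uniform on $[0,1]^d$. For $0<\eta<1$, call $f$ *η-spread* if there are $h\in(0,\eta)$ and a Borel subset Σ of its graph such that $\mu_f(\Sigma)\ge1-\eta$ and, for every convex $g$,

$$(\mu_f\otimes\mathrm{Leb})\{x\in\Sigma,\ |z|\le1/\eta,\ \operatorname{gap}_g(x,z)\le h\}\le h^{\theta_\alpha-\eta}.\tag{10}$$

**Lemma C.2.** *For each η, the η-spread maps contain a dense open subset of $\mathcal C_\alpha$.*

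*Proof.* It suffices to find an open set of η-spread maps arbitrarily close to a given smooth map.

**Flattening.** Divide $[0,1]^d$ into cubes of side $1/n$. In each cube, use a rescaled cutoff to replace the smooth map by its first-order Taylor polynomial on a concentric cube of relative volume $1-\eta/2$. The change has $C^1$ norm $O(1/n)$ and $C^2$ norm $O(1)$, so its $C^{1,\alpha}$ norm tends to zero. Fix a large $n$ and call the result $f_0$.

**Oscillating.** Put $\beta=1+\alpha$. Label the $D$ coordinates by pairs $(i,j)$ with $1\le i\le d$ and $0\le j<n_i$, so that $(i,0)$ is the parameter $s_i$. Define periods and amplitudes by

$$\ell_j=h^{(1-(1-\beta/2)^j)/\beta},\qquad a_j=\ell_j^\beta\in[h,1].$$

They satisfy $\ell_0=1$ and $\sqrt{ha_j}=\ell_j^{\beta-1}\ell_{j+1}$. For small $\varepsilon>0$, let $u$ have components

$$u_{i,j}(s)=\varepsilon\,a_j\sin(s_i/\ell_j),\qquad j\ge1.$$

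Its $C^{1,\alpha}$ norm is at most $C\varepsilon$, uniformly in $h$. We show that, for small $h$, every $f$ with $\|f-f_0-u\|_\infty<h$ is η-spread.

Call $s$ *good* if it lies in one of the cubes where $f_0$ is affine and $|\cos(s_i/\ell_j)|\ge\varepsilon$ for all $(i,j)$ with $j\ge1$. The good set has volume at least $1-\eta/2-C\varepsilon$, which exceeds $1-\eta$ for small ε. Let Σ be the graph of $f$ over this set.

On one affine cube,

$$(s,f(s))=x_0+T\big(s,(f-f_0)(s)\big),$$

where $T$ is a shear that does not depend on $h$. Coordinate $(i,j)$ of the vector in parentheses lies in $[-2a_j,2a_j]$.

**Mass of a cell.** Suppose that $s$ is good and that each coordinate $(i,j)$ of this vector lies in a prescribed interval of length $\sqrt{ha_j}$. Coordinate $(i,0)$ confines $s_i$ to an interval of length $\ell_1$. For $j\ge1$, the value $u_{i,j}(s)$ is confined to an interval of length $3\sqrt{ha_j}$.

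Within any interval of length $\ell_j$, the set $\{|\cos(s_i/\ell_j)|\ge\varepsilon\}$ has at most two components. On each, $u_{i,j}$ is monotone with slope at least $\varepsilon^2\ell_j^{\beta-1}$ in absolute value. Coordinate $(i,j)$ therefore reduces an interval of length $\ell_j$ to at most $C_\varepsilon$ intervals of length $\ell_{j+1}$.

By induction, $s_i$ lies in a set of length at most $C_\varepsilon\ell_{n_i}$. The restriction of $\mu_f$ to the part of Σ over this cube thus satisfies Lemma C.1 with

$$M=C_\varepsilon\prod_{i=1}^d\ell_{n_i}=C_\varepsilon h^{\theta_\alpha}.$$

Summing over the finitely many cubes bounds the left side of (10) by $C(f_0,\varepsilon,\eta)\,h^{\theta_\alpha}$. This is at most $h^{\theta_\alpha-\eta}$ once $h$ is small. ∎

### C.3 Proof of Theorem 2.3 and of sharpness in Theorem 3.1

By Lemma C.2, a generic $f$ is $1/n$-spread for every $n\ge2$. Let $h_n$ and $\Sigma_n$ be the corresponding scales and sets.

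Let μ satisfy (A1) and give mass $p$ to the graph of $f$, and let σ satisfy (A2). The upper bound in (A1) implies $\mu\le C\mathcal H^d$, so $\mu\le C\mu_f$ on the graph. In particular, $\mu(\Sigma_n)\to p$.

Take $g$ from Appendix B.4 and set $\gamma_n=h_n/\log^2h_n$. The mean of $\operatorname{gap}_g$ under a coupling equals that coupling's excess transport cost. By (4),

$$\int\operatorname{gap}_g\,d\pi_{\gamma_n}\le C\gamma_n\log(1/\gamma_n)=o(h_n).$$

Consider the event $\Omega_n=\{x\in\Sigma_n,\ |z|\le n,\ \operatorname{gap}_g\le h_n\}$. Markov's inequality gives $\pi_{\gamma_n}(\Omega_n)\to p$. Since $K$ is bounded, (10) gives $(\mu\otimes\sigma)(\Omega_n)\le Ch_n^{\theta_\alpha-1/n}$. The data-processing inequality now yields

$$I_{\gamma_n}\ge\pi_{\gamma_n}(\Omega_n)\log\frac1{(\mu\otimes\sigma)(\Omega_n)}-\log2\ge(p\,\theta_\alpha-o(1))\log\frac1{\gamma_n}.$$

For $p=1$, relation (3) gives $\liminf\mathcal D(\gamma)\le d_\alpha$. When $\alpha=0$, Theorem 2.2 and (4) supply the matching bounds. ∎

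The boundary of the graph is not the cause of the failure. The last display gives $\liminf\mathcal D(\gamma)<d$ whenever $p$ is close enough to 1, for any extension of the data that satisfies (A1).

## D UNIFORM RECOVERY ON SMOOTH MANIFOLDS

Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$. We bound the mean of $R_\tau$ from above and its individual values from below.

**The upper bound.** Let $x\in\mathcal M$ and $w\in\mathbb R^D$, and let $x'$ be a nearest point of $\mathcal M$ to $x+w$. Then $|x'-x|\le2|w|$ and $P_{x'}(x+w-x')=0$. Compactness and $C^2$ regularity give

$$|(I-P_x)(x'-x)|\le C|w|^2,\qquad\|P_x-P_{x'}\|\le C|w|.$$

It follows that $|x'-x-P_xw|\le C|w|^2$. Using a nearest point to $Y_\lambda$ as an estimator, we get $\operatorname{mmse}(X\mid Y_\lambda)^{1/2}\le\lambda\sqrt d+C\lambda^2$. Together with (5), this gives

$$\mathbb ER_\tau\le d+C_\mu\lambda\qquad\text{for all }\lambda>0.\tag{11}$$

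**The lower bound.** The function φ is Lipschitz and the source has all exponential moments. Hence $\psi(x)=\gamma\log\int e^{(x\cdot z-\varphi(z))/\gamma}d\sigma$ is smooth and convex on $\mathbb R^D$, with $\nabla\psi(X)=\mathbb E[Z\mid X]$.

For a $C^1$ field $V:\mathcal M\to\mathbb R^D$, the divergence theorem reads

$$\int(\operatorname{div}_{\mathcal M}V+V\cdot v)\,d\mu=0.\tag{12}$$

Taking $V=\nabla\psi$ gives a bound that does not involve γ:

$$0\le\mathbb E\operatorname{tr}(P_X\nabla^2\psi(X))=-\mathbb E[v(X)\cdot Z]\le\omega.\tag{13}$$

Fix $(Z,Y_\lambda)=(z,y)$ and write $\langle\cdot\rangle$ for posterior expectation. The posterior is proportional to $e^\Lambda\mu$, where

$$\Lambda(x)=\frac{x\cdot z-\psi(x)}\gamma-\frac{|y-x|^2}{2\lambda^2}.$$

Put $b=\langle X\rangle$ and $S=P\nabla\Lambda$, so that $\operatorname{div}_{\mathcal M}S=\operatorname{tr}(P\nabla^2\Lambda)+H\cdot\nabla\Lambda$. Applying (12) to $e^\Lambda(x-b)$ and to $e^\Lambda S$ yields

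$$\langle(X-b)\cdot S\rangle=-d-\langle(X-b)\cdot v\rangle,$$

$$\lambda^2\langle|S|^2\rangle=d+\tau\langle\operatorname{tr}(P\nabla^2\psi)\rangle-\big\langle v\cdot\big(\tau(z-\nabla\psi)+y-X\big)\big\rangle .$$

By Appendix A, $R_\tau=\lambda^{-2}\langle|X-b|^2\rangle$. Expanding $\langle|(X-b)/\lambda+\lambda S|^2\rangle\ge0$ therefore gives

$$d-R_\tau\le\tau\langle\operatorname{tr}(P\nabla^2\psi)\rangle-\big\langle v\cdot\big(\tau(z-\nabla\psi)+(y-X)+2(X-b)\big)\big\rangle .$$

Take positive parts and expectations. The first term contributes at most $\omega\tau$, by (13). Next, $\mathbb E|v(X)\cdot(Z-\mathbb E[Z\mid X])|\le2\omega$. Finally, both $\mathbb E|Y_\lambda-X|$ and $\mathbb E|X-b|$ are at most $\lambda\sqrt D$. Hence

$$\mathbb E(d-R_\tau)_+\le3\omega\tau+3\sqrt D\,\|v\|_\infty\lambda .$$

Since $|R_\tau-d|=(R_\tau-d)+2(d-R_\tau)_+$, combining this with (11) proves the error bound in Theorem 2.4. Integrating that bound against $d\tau/\tau$ over $[\gamma,1]$ gives $\mathcal D(\gamma)=d+O(1/L)$. ∎
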